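# A sharp signal threshold and exponentially late collapse for Laplacian shrinkage with a partial residual graph

Claude

*Autonomous unpublished manuscript*

The adaptive sparse Laplacian shrinkage algorithm of Chen and Yang can rebuild its graph in every iteration, joining two predictors when the correlation of their partial residuals exceeds $c$. We study how far its guarantees extend to this graph, for very sparse models with well-conditioned designs on which the initial lasso succeeds. With $q$ relevant predictors, $q$ fixed, and tuning parameters satisfying $\lambda_2\to0$ and $\lambda_1\lambda_2p\to\infty$, the signal threshold for sign consistency is exactly $\sigma\sqrt{c^{-2}-1}$. If the relevant predictors are uncorrelated, the worst limiting squared error after $q$ iterations is exactly $\sigma^2(c^{-2q}-1)$. Just above the threshold, we construct models whose iterates are accurate for exponentially many iterations in $q$ and then become zero. Deciding whether this happens is PSPACE-hard. With exact inner minimization, we also construct nonconvergent models for smooth edge rules that respond to a common shift of the two coefficients.

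Keywords and phrases: Laplacian matrix, Partial residual, Adaptive weight, Minimum signal strength, Iteration lower bound.

## 1. INTRODUCTION

High-dimensional regression often involves correlated predictors, and a graph is a convenient way to describe their relationships. Li and Li [7] added the quadratic form of a graph Laplacian to the lasso of Tibshirani [11]. Huang et al. [6] combined it with a concave penalty and proved an oracle property. Hebiri and van de Geer [5] and Li et al. [8] obtained error bounds that improve when the coefficients are smooth on the graph. In these analyses the graph does not change during the fit.

It is natural to let the fit revise the graph. Weber et al. [14] alternated between estimating the coefficients and the signs of the edges. Chen and Yang [2] proposed adaptive sparse Laplacian shrinkage (AdaSLS), which repeatedly updates the adaptive weights of Zou [16]. Its fourth variant, AdaSLS.4, also rebuilds the whole graph from the current partial residuals.

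The theorems in [2] state an $l_2$ error of order $\sqrt{q\log p/n}$ and sign consistency for signals of that order. They treat the Laplacian $L$ as given and assume

$$\lambda_2\Lambda_{\max}(L)\|\beta\|_2\le\sqrt q\,\lambda_1. \tag{1}$$

The abstract of [2] also announces exponential decay of the bias. However, the partial residual graph contains a clique on all zero coordinates. For coefficients of constant size, (1) therefore allows only $\lambda_2=O(\lambda_1/p)$.

In this paper, we ask what remains true for larger $\lambda_2$. We assume that $q\sqrt{\log p/n}$ and $\lambda_2$ are small, and that the design is well conditioned and satisfies an irrepresentable condition. For bounded coefficients above the constant $\sigma\sqrt{c^{-2}-1}$, the range of $\lambda_2$ can be enlarged by a factor of order $p$. Below that constant it cannot be enlarged in order, and the bias can grow geometrically with the iterations. At the constant itself, the algorithm can simulate any Boolean network of bounded degree and discard all predictors when the network accepts.

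Section 2 specifies the algorithm and relates the results to earlier work. Section 3 states the theorems, Section 4 gives examples, and Section 5 summarizes. Proofs are in the Appendix.

## 2. LAPLACIAN SHRINKAGE WITH A PARTIAL RESIDUAL GRAPH

### 2.1 Model and method

Let $y=X\beta+\epsilon$, where $X$ is a fixed $n\times p$ matrix, $C=X^{\mathrm T}X/n$ has unit diagonal, and $\epsilon\sim N(0,\sigma^2I)$. Let $S$ be the support of $\beta$ and $q=|S|$. As in the theorems of [2], we take

$$\lambda_1=4\sigma\omega_0,\qquad \omega_0=\sqrt{\log p/n}.$$

The start $\hat\beta^{[0]}$ is the lasso at level $\lambda_1$. In iteration $m\ge1$, put $b=\hat\beta^{[m-1]}$ and

$$g=X^{\mathrm T}(y-Xb)/n,\qquad v=\|y-Xb\|_2^2/n.$$

The weight is $w_j=1/|b_j|$ if $b_j\ne0$ and $w_j=n$ otherwise. (We supply the absolute value, which [2] omits.) Let $A^{[m]}=(a_{jk})$ be the adjacency matrix computed from $b$, and let $L$ be its Laplacian.

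We treat two updates. The *sweep* is the formula printed in [2]:

$$\hat\beta^{[m]}_j=\frac{\operatorname{soft}\big(b_j+g_j+\lambda_2\sum_ka_{jk}b_k,\ \lambda_1w_j\big)}{1+\lambda_2\sum_ka_{jk}}, \tag{2}$$

where $\operatorname{soft}(z,t)=\operatorname{sign}(z)(|z|-t)_+$. The *exact update*, to which the proofs in [2] refer, minimizes

$$\frac1{2n}\|y-Xb'\|_2^2+\lambda_1\sum_jw_j|b'_j|+\frac{\lambda_2}2b'^{\mathrm T}Lb' \tag{3}$$

over $b'$. We study the whole sequence of iterates and return to the stopping rule after Corollary 1.

### 2.2 Construction of adjacency matrix

Fix $c\in(0,1)$. The $j$th partial residual is $e_j=y-Xb+X_jb_j$. For $j\ne k$, set $a_{jk}=1$ if $e_j^{\mathrm T}e_k>c\|e_j\|_2\|e_k\|_2$, and $a_{jk}=0$ otherwise. Thus $a_{jk}=I(\Phi_{jk}>0)$, where

$$\Phi_{jk}=v+b_jg_j+b_kg_k+C_{jk}b_jb_k-c\sqrt{(v+2b_jg_j+b_j^2)(v+2b_kg_k+b_k^2)}. \tag{4}$$

All zero coordinates have the same partial residual. Coordinate $j$ is joined to all of them when

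$$\Phi_{j0}=v+b_jg_j-c\sqrt{v(v+2b_jg_j+b_j^2)} \tag{5}$$

is positive, and to none of them otherwise. In the first case we call $j$ *grounded*. If $g_j=0$, this happens exactly when $|b_j|<\tau\sqrt v$, where

$$\tau=\sqrt{c^{-2}-1}.$$

A grounded coordinate receives a ridge penalty of size about $\lambda_2p$. Shrinking it raises $v$, which may ground further coordinates.

### 2.3 Comparison

To our knowledge, no lower bound was previously available for this iteration. The closest results and ideas are the following.

- The bounds in [5, 8] control a fixed graph through quantities such as $\lambda_2\|L\beta\|_\infty$. In Example 1 below, $\lambda_2$ may be polynomially small, yet rebuilding the graph destroys the entire estimate. The cascade resembles load redistribution in the fibre bundles of Daniels [3].
- Chazelle [1] showed that averaging systems with state-dependent graphs can have exponential periods and can compute, while those with undirected graphs are attracted to a fixed point. Our graphs are undirected, and the direction needed for computation comes from the design.
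- Mairal and Yu [9] constructed exponentially long lasso paths, and Roughgarden and Wang [10] proved PSPACE-completeness for the $k$-means method. Our models have bounded condition number, and their behaviour persists under sampling noise with $n$ of order $q^2\log p$. We use the classical two-wire encoding of a bit [12].

## 3. THEORETICAL RESULTS

Write $C_S=X_S^{\mathrm T}X_S/n$ and $C_{S^c}=X_{S^c}^{\mathrm T}X_S/n$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Let $\Sigma$ be a $q\times q$ correlation matrix and let $\omega\ge\omega_0$.

**Condition 1.** *We have $p\ge n^3$, $1\le\sigma\le\sqrt n$, and*

$$\max_{j,k\in S}|C_{jk}-\Sigma_{jk}|\le\omega,\qquad \|C_{S^c}C_S^{-1}\|_\infty\le1/4.$$

**Condition 2.** *The eigenvalues of $\Sigma$ lie in a fixed interval $[\kappa,\Lambda]$ with $\kappa>0$. For the sweep, $\Lambda<2$.*

The last inequality in Condition 1 is an irrepresentable condition [15]. The restriction $\Lambda<2$ makes the sweep stable in the absence of penalties.

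For example, let the rows of $X$ be independent $N(0,\operatorname{diag}(\Sigma,I))$ vectors, and normalize the columns. With probability tending to one, all sample correlations are within $\omega=K_0\omega_0$ of their population values, for an absolute constant $K_0$. Under Condition 2, the design requirements of Condition 1 and the restricted eigenvalue condition of [2] then hold once $q\omega$ is small.

All conclusions below hold on the event

$$\mathcal E=\Big\{\|X^{\mathrm T}\epsilon/n\|_\infty\le\lambda_1/2,\quad \big|\|\epsilon\|_2^2/(n\sigma^2)-1\big|\le\omega_0\Big\}.$$

Gaussian and chi-squared tail bounds give $P(\mathcal E)\ge1-4p^{-1/8}$ when $\omega_0<1$. The first result locates the signal threshold.

**Theorem 1.** *Suppose Conditions 1 and 2 hold, and use either update.*

*(a) Fix $\tau<B_0\le B_1$. There are constants $\zeta,K>0$ such that, if $B_0\sigma\le|\beta_j|\le B_1\sigma$ on $S$, $q\omega\le\zeta$ and $\sqrt q\lambda_2\le\zeta$, then for all $m\ge0$,*

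$$\operatorname{sign}(\hat\beta^{[m]})=\operatorname{sign}(\beta),\qquad \|\hat\beta^{[m]}-\beta\|_2\le K\sigma\sqrt q\,(\omega+\lambda_2).$$

*(b) Fix $q,\Sigma,\beta_S,\sigma$, and let $\omega\to0$, $\lambda_2\to0$ and $\lambda_1\lambda_2p\to\infty$. For large $n$, every $j$ with $|\beta_j|<\tau\sigma$ has $\hat\beta_j^{[m]}=0$ for all $m\ge2$.*

Part (a) gives the rate of [2] when $\omega$ and $\lambda_2$ are both of order $\omega_0$. Part (b) shows that the price is a minimum signal that does not decrease with $n$. We next measure the damage caused by weaker signals.

**Theorem 2.** *Fix $q,\Sigma,\beta_S,\sigma$ and $m\ge1$. Suppose Conditions 1 and 2 hold, $\omega\to0$, $\lambda_2\to0$ and $\lambda_2p/(1+\lambda_2p)\to\gamma$. The maxima below are over nonnegative integers with $q_1+\dots+q_m=q$.*

*(a) If $\Sigma=I$ and $\gamma>0$, then for either update,*

$$\frac{\|\hat\beta^{[m]}-\beta\|_2^2}{\sigma^2}\le\max\prod_{i=1}^m(1+\gamma^2\tau^2q_i)-1+o(1).$$

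*(b) If $\gamma=1$, then for the exact update,*

$$\frac{\|X(\hat\beta^{[m]}-\beta)\|_2^2}{n\sigma^2}\le\max\prod_{i=1}^m\big(1+\tau^2q_i\min\{q_i,\Lambda\}\big)-1+o(1).$$

*Both bounds are sharp: for suitable $\beta_S$, and suitable $\Sigma$ in (b), the left side has a limit arbitrarily close to the bound.*

*(c) If $\Sigma=I$, $\gamma=0$ and $0<|\beta_j|<\tau\sigma$, then for either update,*

$$\hat\beta_j^{[m]}-\beta_j=-(1+o(1))\lambda_2p\,\beta_j+O(\omega).$$

For $\gamma=1$ and $m\ge q$, the bound in (a) equals $c^{-2q}-1$. When $\omega\asymp\omega_0$, parts (a) and (c) show that the rate of [2] can hold for all $\beta$ only if $\lambda_2=O(\lambda_1/p)$. Thus the order of (1) is necessary for this graph.

We now turn to signals at the threshold. A *Boolean network of degree $\Delta$* is a recursion $\xi(t+1)=f(\xi(t))$ on $\{0,1\}^N$, with $\xi(0)$ given, in which every node reads between one and $\Delta$ nodes and is read by at most $\Delta$ nodes. Its *acceptance time* $t^*\le\infty$ is the first $t$ with $\xi_1(t)=1$.

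**Theorem 3.** *Fix $c$, $\Delta$ and either update. There are constants $\zeta,K>0$ and positive integers $D,m_1$ with the following property. Take a Boolean network of degree $\Delta$ with $N$ nodes, and suppose*

$$N\omega\le\zeta,\qquad \omega/\zeta\le\lambda_2\le\zeta.$$

*Then there are $q\le KN$, a correlation matrix with $\|\Sigma-I\|_\infty\le c$, and a vector $\beta_S/\sigma\in(\tau,\tau/c)^q$, none depending on $n$ or $p$ once $\omega$ and $\lambda_2$ are given, such that Condition 1 implies the following with $m^*=Dt^*+m_1$:*

*(a) for $m<m^*$, $\operatorname{sign}(\hat\beta^{[m]})=\operatorname{sign}(\beta)$ and $\|\hat\beta^{[m]}-\beta\|_\infty\le K\sigma\omega$;*

*(b) for $1\le m<m^*+2$, $\|\hat\beta^{[m]}-\hat\beta^{[m-1]}\|_2\ge\sigma\omega$;*

*(c) for $m\ge m^*+2$, $\hat\beta^{[m]}=0$.*

**Corollary 1.** *For infinitely many $q$, Theorem 3 gives a model with $2^{q/K'}\le m^*<\infty$, where $K'$ is a constant. For rational $c$, it is PSPACE-hard to decide from $(\Sigma,\beta_S/\sigma,\omega,\lambda_2)$ whether the iterates keep the correct signs forever or eventually vanish.*

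The smallest coefficient in these models exceeds $\tau\sigma$ by only $O(\sigma\omega)$, so there is no conflict with Theorem 1. The rule in [2] stops when a step is shorter than $0.01$. If $\sigma\omega\ge0.01$, part (b) shows that it does not stop before the collapse, and never stops if $t^*=\infty$. For smaller $\sigma\omega$ it may stop earlier.

Finally, we consider other ways of rebuilding the graph. Given a set of candidate pairs $j<k$, join a candidate pair when $\Psi(b_j,b_k,g_j,g_k,C_{jk},v)>0$, and join no other pairs.

**Condition 3.** *The function $\Psi$ is continuously differentiable near a zero $(\mu_1,\mu_2,0,0,\rho,\sigma^2)$, where $\mu_1,\mu_2$ are distinct and nonzero and $|\rho|<1$. At this zero, $\partial_1\Psi+\partial_2\Psi\ne0$.*

**Theorem 4.** *Fix $\sigma$, $\Delta$ and a rule satisfying Condition 3, and use the exact update. There are constants $\zeta,K,D$ with the following property. For every Boolean network of degree $\Delta$ with $N$ nodes, if $N\lambda_2\le\zeta$ and $\omega\le\zeta\lambda_2$, there are $q\le KN$, a correlation matrix $\Sigma$ with eigenvalues in $[1/K,K]$, a vector $\beta_S$ and disjoint candidate pairs in $S$ such that, under Condition 1, a designated edge first appears in iteration $Dt^*+2$ and every step has length at least $\lambda_2/K$.*

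Condition 3 says that shifting both coefficients equally can change the decision. Rule (4) satisfies it near $\mu_1=\mu_2=\mu$ for every $\mu>\tau\sigma$. Hence removing the zero coordinates from the graph does not restore convergence, even for strong signals.

The derivative requirement cannot be dropped. For the rule $|b_j-b_k|<t$, the half-quadratic argument [4] applies as long as the support is $S$. Up to a constant, (3) majorizes

$$\frac1{2n}\|y-Xb\|_2^2+\lambda_1\sum_{j\in S}\log|b_j|+\frac{\lambda_2}2\sum_{\text{candidates}}\min\{(b_j-b_k)^2,t^2\},$$

with equality at the previous iterate. Each exact update lowers this function by at least $\Lambda_{\min}(C_S)/2$ times the squared step. The squared steps are therefore summable if the coefficients on $S$ stay away from zero.

## 4. EXAMPLES

The numbers in this section follow from the proofs and are not simulation results. We take $c=0.7$, so that $\tau\approx1.02$.

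> Example 1: Let $\Sigma=I$, $q=10$ and $\beta_j=\sigma2^{(j-1)/2}$, with $\lambda_2\to0$ and $\lambda_1\lambda_2p\to\infty$. The initial lasso is sign consistent. Iteration $m$ grounds the $m$th coefficient, and the squared error tends to $\sigma^2(2^m-1)$ for $m\le10$. The eleventh iterate is zero, although the largest coefficient exceeds $22\sigma$.

> Example 2: Remove the first coefficient from Example 1. The remaining ones are at least $\sqrt2\sigma>\tau\sigma$. By Theorem 1, every iterate is consistent and has the correct signs.

One coefficient of size $\sigma$ thus decides whether all the larger ones are retained. The simulations in [2] use coefficients of magnitude $3\sigma$ and $5\sigma$, well above the threshold for $c=0.7$.

## 5. SUMMARY

Under Conditions 1 and 2, the guarantees of AdaSLS extend to the partial residual graph beyond (1) for bounded signals above $\sigma\sqrt{c^{-2}-1}$, and fail below that level. For fixed $q$ we found the exact worst-case error after each iteration. At the threshold, an exponentially long run of accurate iterates does not certify the final answer.

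The results concern the printed sweep and the exact update, with a fixed threshold $c$. We have not treated cyclic sweeps, thresholds tending to one, or continuous edge weights.

## APPENDIX

We work on $\mathcal E$ and divide $y$, $\beta$ and all iterates by $\sigma$. The graph is unchanged, the noise variance is one, and $\lambda_1=4\omega_0$. A nonzero coordinate now has weight $1/(\sigma|b_j|)\le1/|b_j|$.

Write $b^m$ for the rescaled iterate, $u^m=(b^m-\beta)_S$, $W=X^{\mathrm T}\epsilon/n$ and $\nu=\lambda_2(p-q)$. For $b$ supported in $S$,

$$g_S=W_S-C_Su,\qquad v=\|\epsilon\|_2^2/n-2W_S^{\mathrm T}u+u^{\mathrm T}C_Su. \tag{6}$$

In statements involving $\zeta$, the notation $o(1)$ means a quantity that tends to zero with $\zeta$, uniformly in $m$ and the dimensions.

**Lemma 1.** *Suppose Conditions 1 and 2 hold, $\|\beta\|_\infty=O(1)$, $q\omega=o(1)$ and $\lambda_2=o(1)$.*

*(i) The lasso is unique and supported in $S$, and $\|C_Su^0\|_\infty\le6\omega$.*

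*Suppose further that $b^{m-1}$ is supported in $S$ and $\|b^{m-1}\|_\infty=O(1)$.*

*(ii) The iterate $b^m$ is supported in $S$. There is a constant $K_1$ such that $b_j^m=0$ whenever $\lambda_1w_j\ge K_1q$, and in particular whenever $w_j\ge n$.*

*(iii) If $j$ is grounded in $A^{[m]}$, then $b_j^m=O(q/\nu)$. If also $\lambda_2\ge\omega_0$, then $b_j^m=O(n^{-2})$ and its next weight is at least $n$.*

*(iv) Suppose no edge leaves $S$, the degrees in $S$ are bounded, and $\min_{j\in S}|b_j^{m-1}|$ is bounded away from zero. Then*

$$u^m=(M_1+o(1))u^{m-1}+(M_2+o(1))(z-\lambda_2L_S\beta_S),\qquad\|z\|_\infty=O(\omega), \tag{7}$$

*where $(M_1,M_2)=(I-\Sigma,I)$ for the sweep and $(0,\Sigma^{-1})$ for the exact update. The $o(1)$ matrices are small in spectral norm, and also in $\|\cdot\|_\infty$ if $\|\Sigma\|_\infty$ and $\|\Sigma^{-1}\|_\infty$ are bounded.*

*Proof.* (i) We use the witness argument of [13]. The lasso restricted to $S$ satisfies $\|C_Su-W_S\|_\infty\le\lambda_1$, so $\|C_Su\|_\infty\le3\lambda_1/2$. For $j\notin S$, Condition 1 gives $|g_j|\le\lambda_1/2+3\lambda_1/8<\lambda_1$. Since $C_S$ is invertible, this is the unique unrestricted solution.

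(ii) The first argument of $\operatorname{soft}$ in (2) has magnitude at most $\|y\|_2/\sqrt n+3\|b\|_1=O(q)$, while $q=o(n\lambda_1)$. This proves the claim for the sweep.

For the exact update, minimize (3) over vectors supported in $S$. Comparison with zero gives $\|y-Xb'\|_2\le\|y\|_2$, hence $\|b'\|_1=O(q)$. The optimality conditions off $S$ then hold strictly, so $b'$ is the unique minimizer. It is a fixed point of (2) with the weights and graph frozen, and the preceding bound applies.

(iii) The numerator in (2) is $O(q)$ and the denominator exceeds $\nu$. If $\lambda_2\ge\omega_0$, then $q/\nu\le2/(\omega_0^2p)\le2n^{-2}$. The claim about the weight follows from $\sigma\le\sqrt n$.

(iv) For some $z$ with $|z_j-W_j|\le\lambda_1w_j$, the sweep and the exact update satisfy, respectively,

$$(I+\lambda_2\operatorname{diag}L_S)u^m=(I-C_S+\lambda_2A_S)u^{m-1}+z-\lambda_2L_S\beta_S,$$

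$$(C_S+\lambda_2L_S)u^m=z-\lambda_2L_S\beta_S.$$

In both norms, $\|C_S-\Sigma\|\le q\omega$, and the graph matrices multiplied by $\lambda_2$ are $o(1)$. □

*Proof of Theorem 1.* (a) We prove $\|u^m\|_2\le K\sqrt q(\omega+\lambda_2)$ by induction. Lemma 1(i) gives the case $m=0$. If the bound holds at $m-1$, then $\|u^{m-1}\|_2=o(1)$, and (6) gives $\|g_S\|_\infty=o(1)$ and $v=1+o(1)$. For $j,k\in S$,

$$\Phi_{j0}\le1-c\sqrt{1+B_0^2}+o(1)<0,\qquad \Phi_{jk}\le1-c^{-1}+B_1^2|\Sigma_{jk}|+o(1).$$

Thus no edge leaves $S$, and an edge within $S$ requires $|\Sigma_{jk}|\ge(c^{-1}-1)/(2B_1^2)$. Since $\sum_k\Sigma_{jk}^2\le\Lambda^2$, the degrees are bounded. By (7) and Condition 2,

$$\|u^m\|_2\le\varrho\|u^{m-1}\|_2+K_2\sqrt q(\omega+\lambda_2),$$

with $\varrho<1$ and $K_2$ independent of $K$. Choose $K\ge K_2/(1-\varrho)$ and then $\zeta$ small. The signs are correct because $\|u^m\|_2=o(1)$.

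(b) The iterates are bounded uniformly in $m$. For the exact update this was shown in Lemma 1. For the sweep it follows from

$$\|b^m\|_2\le\|X_S^{\mathrm T}y/n\|_2+(\|I-\Sigma\|_2+o(1))\|b^{m-1}\|_2.$$

As $u^0\to0$, (5) shows that $j$ is grounded in $A^{[1]}$. Hence $b_j^1=O(1/\nu)$, and its next weight satisfies $\lambda_1w_j\to\infty$. Lemma 1(ii) gives $b_j^m=0$ for $m\ge2$. □

*Proof of Theorem 2.* The iterates are bounded as above. Let $G_m\subseteq S$ be the set of coordinates grounded in $A^{[m]}$, with $G_0=\emptyset$. When $\Sigma=I$, both updates give, for $j\in S$,

$$b_j^m=\frac{\operatorname{soft}(\beta_j+O(\omega+\lambda_2),\lambda_1w_j)}{1+\nu I(j\in G_m)+O(\lambda_2)}. \tag{8}$$

(a) We show by induction that the sets $G_m$ increase and that

$$b_j^m=\{1-\gamma I(j\in G_m)\}\beta_j+o(1). \tag{9}$$

Assume this up to $m$. By (6), $g_j=\gamma\beta_jI(j\in G_m)+o(1)$ and $v=v_m+o(1)$, where

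$$v_m=1+\gamma^2\sum_{j\in G_m}\beta_j^2.$$

There are finitely many possible sets $G_m$. So for large $n$, a coordinate outside $G_m$ enters if $\beta_j^2<\tau^2v_m$ and does not enter if $\beta_j^2>\tau^2v_m$.

A coordinate that entered at time $l\le m$ has $\beta_j^2\le\tau^2v_{l-1}<\tau^2v_m$. Its limiting values satisfy $b_jg_j\ge0$ and $2b_jg_j+b_j^2\le\beta_j^2$, so it stays grounded by (5).

If $\gamma<1$, all weights on $S$ are bounded. If $\gamma=1$, the weights outside $G_{m+1}$ are bounded and the coordinates in $G_{m+1}$ tend to zero. In either case (8) gives (9) at $m+1$.

With $q_i=|G_i\setminus G_{i-1}|$ we obtain $v_i\le(1+\gamma^2\tau^2q_i)v_{i-1}$. Since $\|u^m\|_2^2=v_m-1+o(1)$, the bound follows.

For sharpness, take a maximizing sequence $q_i$ with its zeros last. Take $\tau'<\tau$ so close to $\tau$ that $\tau'^2(1+\gamma^2\tau'^2)>\tau^2$. Define $v_0=1$ and $v_i=(1+\gamma^2\tau'^2q_i)v_{i-1}$, and give $q_i$ coefficients the value $\tau'\sqrt{v_{i-1}}$. Exactly these coefficients enter at time $i$. Now let $\tau'\uparrow\tau$.

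(b) Let $\pi_m$ be the projection of $\beta_S$ onto the vectors vanishing on $G_m$, in the norm $\|x\|_\Sigma^2=x^{\mathrm T}\Sigma x$. Put $v_m=1+\|\beta_S-\pi_m\|_\Sigma^2$. Suppose $b_S^m=\pi_m+o(1)$, as is true for $m=0$. Then $v=v_m+o(1)$, and $g_j=o(1)$ on $S\setminus G_m$.

By (5), the members of $G_m$ stay grounded, new members satisfy $\pi_{m,j}^2\le\tau^2v_m$, and the other coordinates satisfy $\pi_{m,j}^2\ge\tau^2v_m$. The last group has bounded weights and no neighbours outside $S$, so its optimality conditions give $g_j=o(1)$ at the next iterate. Grounded coordinates tend to zero by Lemma 1(iii). Hence $b_S^{m+1}=\pi_{m+1}+o(1)$.

Let $J=G_{m+1}\setminus G_m$. Since $\pi_{m+1}$ is also the projection of $\pi_m$,

$$v_{m+1}-v_m=\|\pi_m-\pi_{m+1}\|_\Sigma^2\le\pi_{m,J}^{\mathrm T}\Sigma_{JJ}\pi_{m,J}\le\min\{|J|,\Lambda\}\,|J|\tau^2v_m.$$

This proves the bound. For sharpness, use mutually uncorrelated equicorrelation blocks of sizes $q_i$, with largest eigenvalues $\Lambda_i$ approaching $\min\{q_i,\Lambda\}$. Choose the coefficients as in (a), with $v_i=(1+\tau'^2q_i\Lambda_i)v_{i-1}$.

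(c) Here $\nu\to0$, so (8) gives $u^m=o(1)$ by induction. The weights on $S$ are bounded and $j$ is always grounded. Expanding (8) gives the claim. □

The remaining theorems use a network of threshold gates with memory. Fix $0<\rho<c$. For the exact update, let $h_0=1$ and $h_t=0$ for $t\ge1$. For the sweep, let

$$h_t=\rho^t\quad(t\text{ even}),\qquad h_t=-\frac{1-\rho}{1-c}\rho^{t-1}\quad(t\text{ odd}).$$

Given a matrix $U$ and thresholds $\theta_i$, put $x^m=0$ for $m\le0$ and, for $m\ge0$,

$$x_i^{m+1}=I(F_i^m>\theta_i),\qquad F^m=\sum_{t\ge0}h_tUx^{m-t}. \tag{10}$$

Gate $i$ *fires* at time $m$ if $x_i^m=1$.

**Lemma 2.** *For every Boolean network of degree $\Delta$ there is a system (10) with $O(N)$ gates, $U_{ii}=0$, and bounded $\|U\|_\infty$, $\|U^{\mathrm T}\|_\infty$ and $\|\theta\|_\infty$, such that:*

*(i) $|F_i^m-\theta_i|$ is bounded away from zero;*

*(ii) a designated gate $i_0$ first fires at time $Dt^*+m_0+1$, where $m_0=2$ for the sweep and $m_0=1$ for the exact update;*

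*(iii) for every $m\ge1$, some gate fires at time $m$ but not at time $m-1$.*

*All constants, including $D$, depend only on $\Delta,\rho,c$.*

*Proof.* Put $\theta_0=(1-\rho^2)/2$, and choose $D\ge3$ with $\Delta\sum_{t\ge D}|h_t|\le\theta_0/2$.

We first produce a single pulse. A *source* has no inputs and threshold $-1$, so it fires at all times $m\ge1$. A *starter* has one source as its input.

- For the exact update, use weight $-1$ and threshold $-1/2$. The starter fires only at time 1.
- For the sweep, use weight 1 and threshold $1-\theta_0$. Its field $h_0+\dots+h_{m-1}$ equals 1 at $m=1$. At other times it is at most $\rho^2$, because $h_{2t}+h_{2t+1}<0$. The starter fires only at time 2.

The other gates form layers $0,\dots,D-1$, arranged cyclically. Their input weights are 1. Each has a quota $\ell\le\Delta$ and threshold $\ell-\theta_0$.

- Every layer except layer 1 has one gate for each pair (node, Boolean value), with quota 1.
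- Layer 1 has one gate for each node and each assignment to the nodes that it reads. Its inputs are the corresponding gates of layer 0, and its quota is their number.
- A gate of layer 2 receives the layer 1 gates of its node whose assignments produce its value.
- A gate of any other layer receives the gate with the same label in the preceding layer.
- The layer 0 gate carrying the initial value of a node also receives a private starter, which has a private source.

We claim that layer $l$ fires only at the times $m_0+1+l+Dt$, and that layer 0 then represents $\xi(t)$. Argue by induction on time. The inputs of a gate have so far fired in only one residue class modulo $D$, at most $\ell$ at once. Hence at most one term with $t<D$ contributes to its field. This term equals $\ell$ if the quota is met at the current time. Otherwise it is at most $\max\{\ell-1,\rho^2\ell\}\le\ell-2\theta_0$. The terms with $t\ge D$ total at most $\theta_0/2$ in magnitude.

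Each gate therefore fires exactly one step after its quota is met, with margin at least $\theta_0/2$. Layers 1 and 2 compute $f$, and the other layers copy the result. This proves the claim and (i).

For (ii), let $i_0$ be the layer 0 gate for value 1 of node 1. For (iii), use the sources at time 1, the starters at time $m_0$, and the active layer thereafter. □

*Proof of Theorem 3.*

**Step 1: the model.** Fix $\mu\in(\tau,\tau/c)$ and let $\rho=c-(1-c)/\mu^2$. Then $0<\rho<c$ and $1+\rho\mu^2=c(1+\mu^2)$. Take $U,\theta,D$ from Lemma 2, and put $m_1=m_0+2$.

We choose a small constant $\eta$ and then a much smaller $\zeta$. Constants in $O(\cdot)$ do not depend on $\eta$. Set

$$\alpha=\omega/\eta^2,\qquad\delta=\alpha/(2\lambda_2)=o(1).$$

Each gate $i$ receives two predictors. Let $\mathbf 1_i$ and $d_i$ equal $(1,1)$ and $(1,-1)$ on this pair, and zero elsewhere. One further predictor, the *trigger*, has unit vector $\mathbf 1_*$. Define

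$$\beta_S=\sum_i(\mu\mathbf 1_i-\delta d_i)+\beta_*\mathbf 1_*,$$

and determine $\beta_*>0$ and the numbers $\rho_i$ by

$$1-c\sqrt{1+\beta_*^2}=-\eta\alpha/2,$$

$$1+\rho_i(\mu^2-\delta^2)-c\sqrt{\{1+(\mu-\delta)^2\}\{1+(\mu+\delta)^2\}}=-\eta\alpha\theta_i.$$

Then $\tau<\beta_*=\tau+O(\eta\alpha)$ and $\rho_i=\rho+o(1)$.

Let $\Sigma_0$ have unit diagonal, correlation $\rho_i$ within pair $i$, and zeros elsewhere. Put

$$\Sigma=\Sigma_0-\eta(V+V^{\mathrm T}),\qquad V=\frac1{2\chi}\sum_{i,i'}U_{ii'}\mathbf 1_id_{i'}^{\mathrm T}+\frac1{2\chi_*}\mathbf 1_*d_{i_0}^{\mathrm T},$$

where

$$(\chi,\chi_*)=\begin{cases}\big(2\mu(1-c),\ \tau(1-c^2)\big)&\text{for the sweep},\\[4pt] \Big(-\dfrac{2\mu(c-\rho)}{1-\rho^2},\ -\dfrac{\tau c^2}{1-\rho}\Big)&\text{for the exact update}.\end{cases}$$

The diagonal of $\Sigma$ is one, and $\|\Sigma-I\|_\infty\le\rho+O(\eta)<c$. In particular, Condition 2 holds.

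An edge moves the difference of its two coefficients, while its presence depends on their sum. The matrix $V$ connects the difference in one pair to the sum in another.

**Step 2: the iterates.** Suppose that, through iteration $m$, the only edges meeting $S$ lie within pairs and have the indicators $x^1,\dots,x^m$ of (10). This is vacuous for $m=0$. In each iteration $l\le m$,

$$-\lambda_2L_S\beta_S=\alpha\sum_ix_i^ld_i.$$

Lemma 1 gives $\|u^0\|_\infty=O(\omega)$. As $\|M_1+o(1)\|_\infty\le c$, induction in (7) gives $\|u^l\|_\infty=O(\alpha)$. Since $o(1)\alpha=o(\omega)$, we have in the maximum norm

$$u^l=M_1u^{l-1}+\alpha M_2\sum_ix_i^ld_i+O(\omega). \tag{11}$$

Also $q\alpha^2=o(\omega)$, so (6) gives $g_S=-\Sigma u+O(\omega)$ and $v=1+O(\omega)$.

Write $u=\sum_i(P_i\mathbf 1_i+Q_id_i)+u_*\mathbf 1_*$. Up to $o(\omega)$, the components of $\Sigma u$ along $\mathbf 1_i$, $d_i$ and $\mathbf 1_*$ are

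$$(1+\rho)P_i-\eta(UQ)_i/\chi,\qquad(1-\rho)Q_i+O(\eta\alpha),\qquad u_*-\eta Q_{i_0}/\chi_*. \tag{12}$$

For the sweep, (11) becomes

$$Q^l=\rho Q^{l-1}+\alpha x^l+O(\eta\alpha),\qquad P^l=-\rho P^{l-1}+\eta UQ^{l-1}/\chi+O(\omega).$$

Solving these recursions and using $\eta^2\alpha=\omega$ gives

$$\begin{aligned}Q^m&=\alpha\sum_{t\ge0}\rho^tx^{m-t}+O(\eta\alpha),\\ P^m&=\frac{\eta\alpha}\chi\sum_{t\text{ odd}}\rho^{t-1}Ux^{m-t}+O(\omega),\\ u_*^m&=\eta Q_{i_0}^{m-1}/\chi_*+O(\omega),\end{aligned} \tag{13}$$

where $Q^{-1}=0$. For the exact update,

$$Q^m=\frac{\alpha x^m}{1-\rho}+O(\eta\alpha),\quad P^m=\frac{\eta UQ^m}{\chi(1+\rho)}+O(\omega),\quad u_*^m=\frac{\eta Q_{i_0}^m}{\chi_*}+O(\omega). \tag{14}$$

**Step 3: the next graph.** If $j,k\in S$ do not form a pair, then $C_{jk}=O(\eta)$ and $\Phi_{jk}\le1-c^{-1}+O(\eta)<0$. No paired coordinate is grounded, since $\mu>\tau$.

At $(b_j,b_k,g_j,g_k,C_{jk},v)=(\mu,\mu,0,0,\rho,1)$, the derivative of (4) is $-\mu(c-\rho)$ in each of $b_j,b_k$ and $\mu(1-c)$ in each of $g_j,g_k$. The derivatives at the relevant nearby points differ by $o(1)$. By the definition of $\rho_i$ and (12), the value of (4) for pair $i$ is

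$$\Phi_i=-\eta\alpha\theta_i+2\mu\big\{(1-c)\eta(UQ^m)_i/\chi-(1-c\rho)P_i^m\big\}+O(\omega).$$

Substituting (13) or (14), with the corresponding $\chi$, yields

$$\Phi_i=\eta\alpha\{F_i^m-\theta_i+O(\eta)\}.$$

For small $\eta$, Lemma 2(i) shows that the next edge indicator is $x_i^{m+1}$.

At $(b_j,g_j,v)=(\tau,0,1)$, the derivatives of (5) in $b_j$ and $g_j$ are $-\tau c^2$ and $\tau(1-c^2)$. Thus the trigger has

$$\Phi_{*0}=-\eta\alpha/2+\tau\big\{(1-c^2)\eta Q_{i_0}^m/\chi_*-u_*^m\big\}+O(\omega).$$

If $i_0$ has not fired before time $m$, this equals $\eta\alpha\{x_{i_0}^m-1/2+O(\eta)\}$. The induction therefore continues through iteration $m^*-1$, and the trigger is first grounded in $A^{[m^*]}$. This proves (a).

For $1\le m<m^*$, take the gate from Lemma 2(iii). By (13) or (14), it has $Q_i^m-Q_i^{m-1}\ge(1-\rho-O(\eta))\alpha\ge\omega$. This proves (b) in that range.

**Step 4: the collapse.** Lemma 1(iii) gives $b_*^{m^*}=O(n^{-2})$. Let $J$ be the set of paired coordinates. For the sweep, their update has the same form as before, so $\|u_J^{m^*}\|_2=O(\sqrt q\alpha)=o(1)$. For the exact update,

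$$(C_{JJ}+\lambda_2L_{JJ})u_J^{m^*}=-C_{J*}u_*^{m^*}+O(\alpha)$$

entrywise, and $\|C_{J*}\|_2=O(\eta)$. In both cases $\|u^{m^*}+\tau\mathbf 1_*\|_2=O(\eta)$.

It follows that $v=c^{-2}+O(\eta)$, and that $b_j=\mu+O(\eta)$ and $g_j=O(\eta)$ for $j\in J$. Hence

$$\Phi_{j0}=c^{-2}-\sqrt{c^{-2}+\mu^2}+O(\eta)>0,$$

because $\mu<\tau/c$. All of $J$ is grounded in $A^{[m^*+1]}$. By Lemma 1(ii) and (iii), the trigger is zero from iteration $m^*+1$ on, and every coordinate is zero from iteration $m^*+2$ on. The steps at $m^*$ and $m^*+1$ have length at least $\tau/2$. This completes (b) and (c). □

*Proof of Corollary 1.* Take bits $\xi_1,\dots,\xi_k$ and carries $\xi'_1,\dots,\xi'_{k+1}$, updated simultaneously by

$$\xi_i\leftarrow\xi_i\oplus\xi_i',\qquad\xi'_{i+1}\leftarrow\xi_i\wedge\xi_i',\qquad\xi_1'\leftarrow\xi_1'.$$

Initially only $\xi_1'$ equals one, and the accepting node is $\xi'_{k+1}$. The degree is at most 3. Up to acceptance, $\sum_i2^{i-1}\xi_i+\sum_i2^{i-1}\xi_i'=t+1$. Thus $2^k-1\le t^*<\infty$, while $q\asymp k$.

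For the second claim, fix a Turing machine that decides a PSPACE-complete language in polynomial space and accepts with its head on the first cell. Encode each cell, together with the state of the head if present, by a bounded number of bits. This gives a Boolean network of fixed degree and polynomial size that accepts exactly when the machine does.

Choose $\mu,\eta,\zeta$ rational, $\lambda_2=\zeta$ and $\omega=\zeta^2/N$. Rounding $\rho_i,\beta_*,\chi_*$ to within $\omega$ affects only the $O(\omega)$ terms above. The model is therefore computable in polynomial time. □

*Proof of Theorem 4.* Rescale $\Psi$ so that $\sigma=1$. At the zero in Condition 3, put

$$\phi=(\partial_1\Psi,\partial_2\Psi)^{\mathrm T},\quad\psi=(\partial_3\Psi,\partial_4\Psi)^{\mathrm T},\quad d=\operatorname{sign}(\mu_2-\mu_1)(1,-1)^{\mathrm T}.$$

Let $R$ be the $2\times2$ correlation matrix with off-diagonal entry $\rho$. By Condition 3, $\phi$ and $d$ are linearly independent. There is therefore a symmetric $\Omega\succ R^{-1}$ with

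$$\phi^{\mathrm T}\Omega d=\psi^{\mathrm T}d. \tag{15}$$

Indeed, prescribe this value and take $\phi^{\mathrm T}\Omega\phi$ and $d^{\mathrm T}\Omega d$ large. With $B=(R-\Omega^{-1})^{1/2}$, the matrix

$$\Gamma=\begin{pmatrix}R&B\\B&I\end{pmatrix}$$

is a positive definite correlation matrix, and the upper left block of $\Gamma^{-1}$ is $\Omega$. Pad $\phi,\psi,d$ with two zeros. Choose $\phi^*,d^*\in\mathbb R^4$ such that $(\phi^*,d^*)^{\mathrm T}\Gamma^{-1}(\phi,d)=I_2$.

Take the system of Lemma 2 for the exact update. Give each gate four predictors, of which the first two form a candidate pair. Let $\Sigma_0$ be block diagonal with blocks $\Gamma$, and let a subscript $i$ denote a copy in block $i$. Put

$$\Sigma=\Sigma_0-\eta(V+V^{\mathrm T}),\qquad V=\sum_{i,i'}U_{ii'}\phi_i^*d_{i'}^{*\mathrm T},\qquad\alpha=\lambda_2|\mu_2-\mu_1|.$$

On block $i$, let $\beta$ equal $(\mu_1+t_i,\mu_2+t_i,1,1)$, where $t_i=-\eta\alpha\theta_i/(\partial_1\Psi+\partial_2\Psi)$. As before, $\eta$ is a small constant and $\zeta$ is much smaller. The eigenvalues of $\Sigma$ are bounded above and away from zero, and in $\|\cdot\|_\infty$,

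$$\Sigma^{-1}=\Sigma_0^{-1}+\eta\Sigma_0^{-1}(V+V^{\mathrm T})\Sigma_0^{-1}+O(\eta^2).$$

Suppose the edge indicators through iteration $m$ agree with (10). Since $\omega=o(\alpha)$ and $q\alpha=o(1)$, Lemma 1 and (6) give

$$u^m=\alpha\Sigma^{-1}\sum_ix_i^md_i+o(\alpha),\qquad g_S=-\alpha\sum_ix_i^md_i+o(\alpha),\qquad v=1+o(\alpha).$$

The value of $\Psi$ for pair $i$ is then

$$-\eta\alpha\theta_i+\phi_i^{\mathrm T}u^m+\psi_i^{\mathrm T}g_S+o(\alpha)=\eta\alpha\{(Ux^m)_i-\theta_i+O(\eta)\}.$$

Here (15) cancels the effect of the pair's own edge, and the choice of $\phi^*,d^*$ cancels the contribution of $V^{\mathrm T}$. By Lemma 2(i), the next indicators are $x^{m+1}$.

Lemma 2(ii) gives the time at which the designated edge appears. Lemma 2(iii) gives $\|\Sigma(u^m-u^{m-1})\|_\infty\ge(1-o(1))\alpha$, which bounds every step from below. □
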